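# How Many Random Normals Does a Polytopic Robust Positively Invariant Set Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest robust positively invariant (RPI) polytope with pre-defined normal vectors is the solution of one linear program, provided that some RPI polytope with those normals exists. We ask how many normals this takes when they are drawn at random. The answer is given in terms of the Gramian $G=\sum_k A^k(A^k)^\top$ of the stable $n\times n$ state matrix. With probability at least $1-e^{-n}$, one sample of $O(n\sqrt D(1+\ln D)^{9/2})$ Gaussian normals, together with their negatives, serves every system with $\det G\le D$. For $n\ge2$, no set of fewer than $n\sqrt D/256$ normals does. For individual systems of growing dimension, with $\|G\|$ bounded and $\ln\det G=o(n)$, there is a threshold at $nD^{1/2+o(1)}$ Gaussian normals. Here $D$ is the Gramian determinant of the traceless part of $A$, and is assumed to tend to infinity.

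## I. Introduction

A set $\mathcal R\subset\mathbb R^n$ is robust positively invariant (RPI) for the system
$$x^+=Ax+w,\qquad w\in\mathbb W,$$
if $A\mathcal R+\mathbb W\subseteq\mathcal R$. This note concerns RPI polytopes
$$\mathcal R(q)=\{x:Px\le q\}$$
whose matrix of normals $P\in\mathbb R^{r\times n}$ is fixed in advance, so that only the offsets $q$ adapt to the system.

Small RPI sets are a basic tool of robust constrained control [1], [2]. Raković, Kouvaritakis and Cannon [3] studied the smallest one with given normals. Trodden [4] named it the $(P,r)$-mRPI set and computed it by a single linear program (LP). Both works need $P$ to be *admissible*, meaning that some bounded $\mathcal R(q)$ is RPI. The planar examples of [4] use regular polygons, which favour no direction. Their simplest analogue in dimension $n$ is a Gaussian sample, and we ask how large that sample must be.

Existing guarantees are of two kinds. Lorenzetti and Pavone [5] generate the normals from powers of $A$, so that $P$ changes with the system. Ernst, Grüne and Rieger [6] prove admissibility for normals that are sufficiently dense in the sphere, which is the closest result to ours. Their condition places the polytope circumscribed about the unit ball inside the ball of radius $1/\rho(A)$. By the usual bound on spherical caps, this takes at least $e^{n\rho(A)^2/2}$ normals, even when $A$ has rank one. The universal templates of Houska, Müller and Villanueva [7] likewise approximate all convex bodies.

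Invariance can be much cheaper than approximation. We measure its cost by the determinant of the Gramian
$$G(A)=\sum_{k\ge0}A^k(A^k)^\top=I+A\,G(A)A^\top ,$$
and prove three results.

1. With probability at least $1-e^{-n}$, a symmetric Gaussian sample of size $O(n\sqrt D(1+\ln D)^{9/2})$ is admissible for all stable $A$ with $\det G(A)\le D$ simultaneously (Theorem 1).
2. Let $n\to\infty$ with $\|G(A)\|$ bounded and $\ln\det G(A)=o(n)$. If $D=\det G(A-\frac{\operatorname{tr}A}{n}I)\to\infty$, the sample size at which admissibility sets in is $nD^{1/2+o(1)}$ (Theorem 2). No structure is assumed on $A$.
3. For $n\ge2$, any $P$ that is admissible for all stable $A$ with $\det G(A)\le D$ has at least $n\sqrt D/256$ rows (Corollary 1).

To our knowledge, this role of the Gramian determinant is new. Several techniques are borrowed. Naszódi [8] applied Vapnik–Chervonenkis (VC) theory to polytopal approximation. The use of Šidák's inequality to find long vectors in an intersection of slabs is Gluskin's [9]. The block decomposition in Section IV comes from compressed sensing [10].

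Section II reduces admissibility to a question about cones. Sections III–V prove the three results in turn, Section VI gives examples, and Section VII concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\rho(\cdot)$ the spectral radius. For $M\succeq0$, $\|y\|_M=(y^\top My)^{1/2}$. For $Q\succ0$, $\mathcal E(Q)=\{x:x^\top Q^{-1}x\le1\}$. The support function is $h(\mathcal X,y)$, so $h(\mathcal E(Q),y)=\|y\|_Q$. A Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries unless stated otherwise. The letters $c,C$ denote positive absolute constants.

## II. Admissibility and a Family of Cones

The following assumption is in force throughout.

**Assumption 1.** The dimension is $n\ge2$, the set $\mathbb W$ is a polytope with $0\in\operatorname{int}\mathbb W$, and all normals are non-zero.

**Definition 1.** $P$ is *admissible* for $A$ if $\mathcal R(q)$ is bounded and RPI for some $q>0$.

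For a matrix $Y$ with rows $y_1^\top,\dots,y_N^\top$, let $Y_\pm$ have the $2N$ rows $\pm y_i^\top$, and put
$$\mathcal S(q)=\{x:|y_i^\top x|\le q_i,\ i=1,\dots,N\}.$$
The first lemma shows that admissibility does not depend on $\mathbb W$, and gives a certificate for its failure. The scaling argument in (ii) is the one used for uniqueness in [4].

**Lemma 1.**

(i) $Y_\pm$ is admissible for $A$ if and only if, for some $q>0$, the set $\mathcal S(q)$ is bounded and $A$ has operator norm less than one in the norm with unit ball $\mathcal S(q)$. If $Y$ is admissible, so is $Y_\pm$.

(ii) Suppose that $p\ge0$, $p\ne0$ and $h(\mathcal S(p),A^\top y_i)\ge p_i$ for all $i$. Then neither $Y$ nor $Y_\pm$ is admissible for $A$.

*Proof.* (i) If the norm condition holds, a large multiple of $\mathcal S(q)$ is RPI. Conversely, let $\mathcal R$ witness admissibility of $Y$ or $Y_\pm$. Assumption 1 gives $A\mathcal R\subset\operatorname{int}\mathcal R$. Hence $\mathcal R\cap(-\mathcal R)$, which has the form $\mathcal S(q)$ with $q>0$, is mapped into its own interior.

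(ii) Suppose $q$ is as in (i). Let $t=\min\{q_j/p_j:p_j>0\}$, attained at $j=i$. Then $t\mathcal S(p)\subseteq\mathcal S(q)$, so $q_i=tp_i\le h(\mathcal S(q),A^\top y_i)<q_i$, a contradiction. ∎

**Definition 2.** $Y$ *separates* $M\succeq0$ if, for every $x\in\partial\mathcal E(I+M)$, some row satisfies $|y_i^\top x|>\|y_i\|_M$.

By convexity, this says that the polyhedron with offsets $\|y_i\|_M$ lies in the interior of $\mathcal E(I+M)$.

**Lemma 2.** Let $\rho(A)<1$ and $G=G(A)$. If $Y$ separates $G-I$, then $Y_\pm$ is admissible for $A$.

*Proof.* Put $M=G-I=AGA^\top$ and $q_i=\|y_i\|_M+\eta$. Since $\partial\mathcal E(G)$ is compact, $\mathcal S(q)\subset\mathcal E(G)$ for small $\eta>0$. Then $h(\mathcal S(q),A^\top y_i)\le\|A^\top y_i\|_G=\|y_i\|_M<q_i$, and Lemma 1(i) applies. ∎

The normals that exclude a given $x$ form a quadratic cone. The ellipsoids with shape matrices $M$ and $I+M$ are confocal, and the next lemma is a form of the classical description of tangent cones to confocal quadrics.

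**Lemma 3.** Let $M\succeq0$, $G=I+M$ and $x\in\partial\mathcal E(G)$. There are a unit vector $v$ and a matrix $T\succeq0$ with $Tv=0$ such that
$$xx^\top-M=vv^\top-T,\qquad \frac{\det G}{\lambda_{\max}(G)}\le\det(I+T)\le\frac{\det G}{\lambda_{\min}(G)}\le\det G .$$

*Proof.* The eigenvalues $\nu_l$ of $G-xx^\top$ interlace the eigenvalues $\gamma_l\ge1$ of $G$:
$$\gamma_1\ge\nu_1\ge\gamma_2\ge\dots\ge\nu_{n-1}\ge\gamma_n\ge\nu_n .$$
The unit vector $v$ along $G^{-1}x$ is annihilated by $G-xx^\top$, so $\nu_n=0$. Set $T=G-xx^\top-I+vv^\top$. Then $Tv=0$, and the other eigenvalues of $T$ are $\nu_l-1\ge0$ for $l<n$. Thus $\det(I+T)=\nu_1\cdots\nu_{n-1}$, and interlacing gives the bounds. ∎

**Lemma 4.** Let $\|v\|=1$, $T\succeq0$, $Tv=0$ and $\Delta=\det(I+T)$. For Gaussian $y$,
$$\frac{\sqrt{2/\pi}}{(1+\sqrt{\ln\Delta})\sqrt\Delta}\le\Pr\{|v^\top y|>\|y\|_T\}\le\frac1{\sqrt\Delta}.$$

*Proof.* The variables $g=v^\top y$ and $\|y\|_T$ are independent, and for $t\ge0$,
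$$\sqrt{2/\pi}\,\frac{e^{-t^2/2}}{1+t}\le\Pr\{|g|>t\}\le e^{-t^2/2}.$$
The upper bound follows from $\mathbb E e^{-\|y\|_T^2/2}=\Delta^{-1/2}$. For the lower bound, let $z\sim\mathcal N(0,(I+T)^{-1})$. A change of density and Jensen's inequality give
$$\mathbb E\frac{e^{-\|y\|_T^2/2}}{1+\|y\|_T}=\frac1{\sqrt\Delta}\,\mathbb E\frac1{1+\|z\|_T}\ge\frac{1}{\sqrt\Delta\,(1+\mathbb E\|z\|_T)} .$$
Finally, $\mathbb E\|z\|_T^2=\operatorname{tr}\bigl(T(I+T)^{-1}\bigr)\le\ln\Delta$. ∎

We shall also use a consequence of concavity of the logarithm. For $M\succeq0$ and $a>0$,
$$\min(a,1)\ln\det(I+M)\le\ln\det(I+aM)\le\max(a,1)\ln\det(I+M).\tag{1}$$

## III. One Sample for All Systems

A sample must meet all the cones of Lemma 3. These depend on about $n^2$ parameters. To obtain a bound linear in $n$, we replace each cone by one of low rank. Two standard results are needed.

- A family of sets defined by one polynomial inequality of degree four, in the point and in $d$ real parameters, has VC dimension at most $Cd$ [11].
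- Let such a family have VC dimension $d$, let $0<\alpha\le\frac12$, and let $N\ge C\alpha^{-1}(d\ln(1/\alpha)+n)$. With probability at least $1-e^{-n}$, every member of probability at least $\alpha$ contains at least $\alpha N/2$ of $N$ independent sample points [12].

**Theorem 1.** Let $D\ge1$, and let $Y\in\mathbb R^{N\times n}$ be Gaussian with
$$N\ge Cn\sqrt D\,(1+\ln D)^{9/2}.$$
With probability at least $1-e^{-n}$, $Y$ separates every $M\succeq0$ with $\det(I+M)\le D$. In that event, $Y_\pm$ is admissible for every stable $A$ with $\det G(A)\le D$.

*Proof.* Put
$$L=1+\ln D,\qquad \alpha=\frac{\sqrt{2/\pi}}{(1+\sqrt{\ln 6D})\sqrt{6D}},\qquad m=\lceil16L^2\ln(8/\alpha)\rceil .$$
Then $1/\alpha=O(\sqrt{DL})$, $\ln(1/\alpha)=O(L)$ and $m=O(L^3)$. The sets
$$\Bigl\{y:(v^\top y)^2>\sum_{l=1}^m(z_l^\top y)^2\Bigr\},\qquad v,z_1,\dots,z_m\in\mathbb R^n,\tag{2}$$
have VC dimension $O(nm)$. So, with probability at least $1-e^{-n}$, every set (2) of Gaussian measure at least $\alpha$ contains at least $\alpha N/2$ rows of $Y$. Fix such a $Y$.

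Let $\det(I+M)\le D$ and $x\in\partial\mathcal E(I+M)$, and take $v,T$ from Lemma 3. Put $\Sigma=(1+1/L)T$. Let $Z$ have independent columns $z_1,\dots,z_m\sim\mathcal N(0,\Sigma/m)$, and set $\hat T=ZZ^\top$. Almost surely $\hat Tv=0$.

For each $i$, $\|y_i\|_{\hat T}^2$ is distributed as $(1+1/L)\|y_i\|_T^2\,\chi_m^2/m$. The bound $\Pr\{\chi^2_m\le(1-t)m\}\le e^{-mt^2/4}$, with $t=1/(L+1)$, gives
$$\Pr\{\|y_i\|_{\hat T}<\|y_i\|_T\}\le e^{-m/(16L^2)}\le\alpha/8 .$$
By Markov's inequality, with probability at least $3/4$, fewer than $\alpha N/2$ rows satisfy $\|y_i\|_{\hat T}<\|y_i\|_T$.

Next, work in an orthonormal basis that diagonalizes $\Sigma$. By the Cauchy–Binet formula, $\det(I+ZZ^\top)$ is the sum of the squares of all minors of $Z$, including the empty one. A minor of order $j$ with row set $J$ has mean square $j!\,m^{-j}\prod_{l\in J}\Sigma_{ll}$. There are $\binom mj\le m^j/j!$ column sets. Hence, by (1),
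$$\mathbb E\det(I+\hat T)\le\det(I+\Sigma)\le D^{1+1/L}\le eD .$$
So $\det(I+\hat T)\le6D$ with probability greater than $1/2$.

Choose $Z$ for which both events hold. By Lemma 4, the corresponding set (2) has measure at least $\alpha$, so it contains at least $\alpha N/2$ rows. One of them satisfies $|v^\top y_i|>\|y_i\|_{\hat T}\ge\|y_i\|_T$. By Lemma 3, this gives $|x^\top y_i|>\|y_i\|_M$. Thus $Y$ separates $M$, and Lemma 2 completes the proof. ∎

Separation also bounds the size of the set returned by the LP of [4]. The reference ellipsoid below is the standard invariant ellipsoid for a disturbance in the unit ball [13].

**Proposition 1.** Suppose that $Y$ separates every $M\succeq0$ with $\det(I+M)\le D$, and that $\mathbb W\subseteq\mathcal E(I)$. Let $\rho(A)^2<\lambda<1$, $G_\lambda=G(A/\sqrt\lambda)$ and $\kappa>1$. If
$$(1-\kappa^{-2})^{-n}\det G_\lambda\le D,$$
then the $(Y_\pm,2N)$-mRPI set lies in $\kappa\,\mathcal E\bigl(G_\lambda/(1-\lambda)\bigr)$.

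*Proof.* Put $Q=\kappa^2G_\lambda/(1-\lambda)$, $s=(\kappa^2-1)/(1-\lambda)$ and
$$M=Q-sI=\lambda^{-1}AQA^\top+(1-\lambda)^{-1}I .$$
Since $\det(I+M/s)=\det(Q/s)\le D$, the offsets $q_i=\|y_i\|_M$ give $\mathcal S(q)\subset\mathcal E(Q)$. By the Cauchy–Schwarz inequality,
$$h(A\mathcal S(q)+\mathbb W,\pm y_i)\le\|A^\top y_i\|_Q+\|y_i\|\le q_i .$$
So $\mathcal S(q)$ is RPI, and it contains the smallest RPI set with the same normals. ∎

For $\kappa=\sqrt{n+1}$, the hypothesis holds as soon as $e\det G_\lambda\le D$.

## IV. The Threshold for an Individual System

Theorem 1 uses one particular choice of offsets, whereas the LP optimizes over all of them. A converse must exclude every choice, and we do this by constructing the certificate of Lemma 1(ii).

The natural test points on $\partial\mathcal E(G)$ need not satisfy all the inequalities. We show that their total violation is too small to matter. Limits in this section are taken as $n\to\infty$, with $A$ depending on $n$.

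**Proposition 2.** Fix $\Gamma\ge1$ and $\delta,\epsilon\in(0,\frac12)$. Let $A$ be stable with $\operatorname{tr}A=0$ and $\|G(A)\|\le\Gamma$. Suppose that $L=\ln\det G(A)$ satisfies $L\to\infty$ and $L=o(n)$. If $Y$ is Gaussian with $N\le ne^{(1/2-\delta)L}$ rows, then the probability that $Y_\pm$ is admissible for $A/(1-2\epsilon)$ tends to zero.

*Proof.* Adding rows preserves admissibility, so take $N=\lfloor ne^{(1/2-\delta)L}\rfloor\ge n$. Write $G=G(A)$ and $M=G-I=AGA^\top$. From $I\preceq G\preceq\Gamma I$ we obtain
$$\|A\|^2\le\Gamma,\qquad \|A\|_F^2\le\operatorname{tr}M\le\Gamma\|A\|_F^2,\qquad L\le\operatorname{tr}M\le\Gamma L.\tag{3}$$

*Step 1: the offsets.* Choose $\beta\in(0,1]$ with $\ln(1+\Gamma/\beta)\ge3\Gamma$. By concavity, $\ln\det(I+M/\beta)\ge3\operatorname{tr}M\ge3L$. Call $y$ *short* if $\|y\|_M^2\le\beta L$. For Gaussian $y$,
$$\Pr\{y\text{ is short}\}\le e^{L/2}\,\mathbb Ee^{-\|y\|_M^2/(2\beta)}\le e^{-L}.$$
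Define $p(y)=0$ if $y$ is short, and $p(y)=\|y\|_M$ otherwise. Put $p_i=p(y_i)$ and $\eta=\epsilon\sqrt{\beta L}$. The vector $p=(p_i)$ is non-zero with probability tending to one.

For $x\in\partial\mathcal E(G)$, define the violation
$$\varphi(x,y)=\max\{0,\ (1-\epsilon)|x^\top y|+\eta-p(y)\}.$$
If $y$ is not short, then $\eta\le\epsilon p(y)$, so $\varphi>0$ implies $|x^\top y|>\|y\|_M$. Lemmas 3 and 4 therefore give, for each $x$,
$$\Pr\{\varphi(x,y)>0\}\le e^{-L}+\sqrt\Gamma e^{-L/2}\le2\sqrt\Gamma e^{-L/2}.\tag{4}$$
To each row that is not short, assign the test point $x_i=GA^\top y_i/\|y_i\|_M$. It satisfies $x_i\in\partial\mathcal E(G)$ and $y_i^\top Ax_i=p_i$.

*Step 2: violation of the other rows.* Fix $\omega>0$, to be specified later, and put $\lambda=\delta/(16\Gamma)$. We have $\varphi^2\le2(x^\top y)^2+2L$. Since $\|x\|^2\le\Gamma$, we also have $\mathbb E\exp(4\lambda(x^\top y)^2/\delta)\le\sqrt2$. Hölder's inequality with exponent $2/\delta$, together with (4), yields
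$$\mathbb Ee^{\lambda\varphi(x,y)^2}\le1+e^{2\lambda L}\,2^{\delta/4}\bigl(2\sqrt\Gamma e^{-L/2}\bigr)^{1-\delta/2}\le1+4\sqrt\Gamma e^{-(1-\delta)L/2}.$$
Condition on a row $y_i$ that is not short. The other rows are independent of it, so
$$\Pr\Bigl\{\sum_{j\ne i}\varphi(x_i,y_j)^2>\omega^2n\Bigr\}\le\exp\bigl(-\lambda\omega^2n+4\sqrt\Gamma\,ne^{-\delta L/2}\bigr).$$
This is exponentially small in $n$, while $N=e^{o(n)}$.

*Step 3: violation of the row itself.* The Hanson–Wright inequality [14] states that
$$\Pr\{|y^\top By-\operatorname{tr}B|>t\}\le2\exp\bigl(-c\min\{t^2/\|B\|_F^2,\ t/\|B\|\}\bigr).$$
Take $B=GA^\top$. By (3), $\|B\|=O(1)$ and $\|B\|_F^2=O(L)$. Since $\operatorname{tr}A=0$, we have $\operatorname{tr}B=\operatorname{tr}(MA^\top)=O(L)$.

With $t=\frac12\omega\sqrt{\beta nL}$, the probability above is exponentially small in $\sqrt{nL}$. Both $\ln N$ and $\operatorname{tr}B$ are $o(\sqrt{nL})$. Hence, with probability tending to one, every row that is not short satisfies
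$$\varphi(x_i,y_i)\le|x_i^\top y_i|\le\frac{|y_i^\top By_i|}{\sqrt{\beta L}}\le\omega\sqrt n .$$
Combining this with Step 2, with probability tending to one all these rows satisfy
$$\Bigl(\sum_{j=1}^N\varphi(x_i,y_j)^2\Bigr)^{1/2}\le2\omega\sqrt n.\tag{5}$$

*Step 4: a bound on multipliers.* We use the restricted isometry theorem [15]. If $s\ln(eN/s)\le cn$, then with probability at least $1-2e^{-cn}$,
$$\tfrac12\|\mu\|\le\|Y^\top\mu\|/\sqrt n\le2\|\mu\|$$
for all $\mu\in\mathbb R^N$ with at most $s$ non-zero entries. For large $n$ we may take $s=\lceil c_0n/L\rceil$, where $c_0>0$ is a small constant.

Split an arbitrary $\mu$ into blocks $\mu^0,\mu^1,\dots$ of $s$ entries, in decreasing order of magnitude. Then $\sum_{l\ge1}\|\mu^l\|\le\|\mu\|_1/\sqrt s$, and $\|\mu^0\|\le2\|Y^\top\mu\|/\sqrt n+4\sum_{l\ge1}\|\mu^l\|$. Consequently,
$$\sqrt n\,\|\mu\|\le2\|Y^\top\mu\|+5\sqrt{L/c_0}\,\|\mu\|_1\qquad\text{for all }\mu.\tag{6}$$

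*Step 5: the certificate.* Take $\omega=\epsilon\min\{\frac14,\frac1{10}\sqrt{\beta c_0}\}$, and suppose that (5) and (6) hold. Almost surely $Y$ has rank $n$, and LP duality gives
$$h(\mathcal S(p),A^\top y_i)=\min\Bigl\{\sum_j|\mu_j|p_j:\ Y^\top\mu=A^\top y_i\Bigr\}.$$
Let $y_i$ be a row that is not short, and let $\mu$ be feasible. Then
$$\begin{aligned}
(1-\epsilon)p_i&=(1-\epsilon)\sum_j\mu_j\,y_j^\top x_i\le\sum_j|\mu_j|\bigl(p_j-\eta+\varphi(x_i,y_j)\bigr)\\
&\le\sum_j|\mu_j|p_j-\eta\|\mu\|_1+2\omega\sqrt n\,\|\mu\|\\
&\le\sum_j|\mu_j|p_j+4\omega\|A^\top y_i\|+\bigl(10\omega\sqrt{L/c_0}-\eta\bigr)\|\mu\|_1 .
\end{aligned}$$
The last term is non-positive, and $4\omega\|A^\top y_i\|\le\epsilon p_i$. Thus $h(\mathcal S(p),A^\top y_i)\ge(1-2\epsilon)p_i$. For short rows this inequality is trivial. Lemma 1(ii), applied to $A/(1-2\epsilon)$, completes the proof. ∎

Removing the trace condition and the scale factor gives the threshold.

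**Theorem 2.** Let $A=A_n$ be stable, with $\sup_n\|G(A_n)\|<\infty$ and $\ln\det G(A_n)=o(n)$. Then $A^\circ=A-\frac{\operatorname{tr}A}{n}I$ is stable for large $n$. Suppose that $D_n=\det G(A^\circ)\to\infty$, and let $Y$ be Gaussian with $N$ rows. For each fixed $\delta\in(0,\frac12)$,
$$\Pr\{Y_\pm\text{ is admissible for }A\}\to\begin{cases}1&\text{if }N\ge nD_n^{1/2+\delta},\\[2pt]0&\text{if }N\le nD_n^{1/2-\delta}.\end{cases}$$

*Proof.* Put $\tau=\operatorname{tr}A/n$. The bounds (3) do not use the trace condition, so $|\tau|\le\|A\|_F/\sqrt n\to0$.

We use the Lyapunov comparison: if $Q\succ0$ and $aI\preceq Q-BQB^\top\preceq bI$ with $a>0$, then $B$ is stable and $aG(B)\preceq Q\preceq bG(B)$.

First take $Q=G(A)$ and $B=A^\circ$. Then $Q-BQB^\top=I+O(|\tau|)$ in norm. So $A^\circ$ is stable for large $n$, and $\|G(A^\circ)\|$ is bounded. Since $\|A^\circ\|_F\le\|A\|_F$, (3) gives $\ln D_n=o(n)$.

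Next take $Q=G(A^\circ)$ and $B=tA^\circ$, with $t$ near $1$. Then $Q-BQB^\top=I+O(|t-1|)$, uniformly in $n$. Hence $\|G(B)\|$ is bounded, and $G(B)-I=BG(B)B^\top$ lies between the multiples $1\pm O(|t-1|)$ of $G(A^\circ)-I$. By (1),
$$\ln\det G(tA^\circ)=\bigl(1+O(|t-1|)\bigr)\ln D_n.\tag{7}$$

In every induced norm, the norms of $A$ and $A^\circ$ differ by at most $|\tau|$. By Lemma 1(i), admissibility for $A^\circ/(1-|\tau|)$ implies admissibility for $A$, which implies admissibility for $A^\circ/(1+|\tau|)$.

The first limit now follows from Theorem 1 and (7), with $t=1/(1-|\tau|)$. For the second, take $t=(1-2\epsilon)/(1+|\tau|)$. For a sufficiently small fixed $\epsilon$ and large $n$, (7) gives
$$(\tfrac12-\delta)\ln D_n\le(\tfrac12-\tfrac\delta2)\ln\det G(tA^\circ).$$
Apply Proposition 2 to $tA^\circ$, with $\delta/2$ in place of $\delta$. ∎

**Remark 1.** The trace must be removed. For $A=n^{-1/4}I$ we have $\ln\det G(A)\sim\sqrt n$, yet $Y_\pm$ is admissible whenever $Y$ has rank $n$.

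## V. A Lower Bound for Arbitrary Normals

We now ask whether designed normals can improve on random ones when the orientation of the system is unknown. Consider matrices with $A^2=0$, for which $G(A)=I+AA^\top$. They realize every Gramian spectrum in which at most $n/2$ eigenvalues differ from one.

**Theorem 3.** Let $0<\epsilon<1$, $A^2=0$ and $1\le\operatorname{rank}A\le\epsilon^2n/36$. If $P\in\mathbb R^{r\times n}$ is admissible for every matrix orthogonally similar to $A$, then
$$r>\frac{\epsilon^2n}{32}\sqrt{\det\bigl(I+(1-\epsilon)^2AA^\top\bigr)}\ \ge\ \frac{\epsilon^2n}{32}\bigl(\det G(A)\bigr)^{(1-\epsilon)^2/2}.$$

*Proof.* The second inequality is (1). Let $k=\operatorname{rank}A$, and let $\Sigma$ be the $k\times k$ diagonal matrix of non-zero singular values. The matrices orthogonally similar to $A$ are exactly the products $V\Sigma U^\top$ in which $[U\ V]$ has $2k$ orthonormal columns.

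Put $\theta=1-\epsilon$ and $\Delta=\det(I+\theta^2\Sigma^2)$, and suppose that $r\le\epsilon^2n\sqrt\Delta/32$. Normalize the rows $y_j^\top$ of $P$ to unit length. An admissible $P$ has rank $n$, so $r\ge n$ and $\Delta\ge2$.

*Choice of $V$.* For a standard normal variable $g_0$, let $\psi(t)=-\ln\Pr\{|g_0|\le t\}$. The square $[-t,t]^2$ contains the disc of radius $t$, so
$$\psi(t)\le-\tfrac12\ln(1-e^{-t^2/2})=\sum_{m\ge1}\frac{e^{-mt^2/2}}{2m}.$$
Expanding the determinant gives $\det(I+m\theta^2\Sigma^2)\ge1+m(\Delta-1)\ge m\Delta/2$. For Gaussian $g'\in\mathbb R^k$ it follows that
$$\mathbb E\,\psi(\theta\|\Sigma g'\|)\le(2\Delta)^{-1/2}\sum_{m\ge1}m^{-3/2}\le2/\sqrt\Delta .$$

Let $V$ be a uniformly random orthonormal $k$-frame, and put $p_j=\|\Sigma V^\top y_j\|$. Let $R\ge0$ be independent of $V$, with $R^2\sim\chi_n^2$. Then $RV^\top y_j$ is Gaussian. Since $\psi$ is decreasing and $\Pr\{R\le\sqrt n\}\ge\frac12$, we obtain $\mathbb E\psi(\theta\sqrt n\,p_j)\le4/\sqrt\Delta$. Fix $V$ with
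$$\sum_j\psi(\theta\sqrt n\,p_j)\le4r/\sqrt\Delta\le\epsilon^2n/8 .$$
We have $p\neq0$, because $P$ has rank $n$.

*Choice of $U$.* Let $g$ be standard Gaussian on $\ker V^\top$, and set $\mathcal C=\theta\sqrt n\,\mathcal S(p)\cap\ker V^\top$. Šidák's inequality [16] bounds the Gaussian measure of an intersection of symmetric slabs below by the product of their measures. Each $y_j^\top g$ has variance at most one, so $\Pr\{g\in\mathcal C\}\ge e^{-\epsilon^2n/8}$.

Let $f$ be the distance to $\mathcal C$, a 1-Lipschitz function. Gaussian concentration [17] gives $\Pr\{f(g)=0\}\le e^{-(\mathbb Ef(g))^2/2}$. Hence $\mathbb Ef(g)\le\epsilon\sqrt n/2$.

Let $H$ have $k$ independent columns distributed as $g$. For $\|w\|\le1$ in $\ker V^\top$ and unit $a\in\mathbb R^k$, compare the processes
$$w^\top Ha-h(\mathcal C,w)\qquad\text{and}\qquad w^\top g+a^\top g'-h(\mathcal C,w),$$
where $g$ and $g'$ are independent. Their means agree. The increment variances of the second exceed those of the first by $2(1-w^\top\tilde w)(1-a^\top\tilde a)\ge0$. By the Sudakov–Fernique inequality with equal means [18], the first has the smaller expected supremum. Since $f(z)=\max_{\|w\|\le1}(w^\top z-h(\mathcal C,w))$, this reads
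$$\mathbb E\max_{\|a\|=1}f(Ha)\le\mathbb Ef(g)+\sqrt k .$$
Moreover, $\mathbb E\min_{\|a\|=1}\|Ha\|\ge\sqrt{n-k}-\sqrt k$ [17]. So some $H$ satisfies, for all unit $a$,
$$\|Ha\|-f(Ha)\ge\sqrt n-3\sqrt k-\epsilon\sqrt n/2\ge\theta\sqrt n .$$

This $H$ has rank $k$. The point of $\mathcal C$ nearest to $Ha$ shows that $h(\mathcal C,Ha/\|Ha\|)\ge\theta\sqrt n$. Therefore $h(\mathcal S(p),u)\ge\|u\|$ for all $u$ in the range of $H$.

Let the columns of $U$ be an orthonormal basis of that range, and put $A'=V\Sigma U^\top$. Each $A'^\top y_j$ lies in the range and has norm $p_j$. By Lemma 1(ii), $P$ is not admissible for $A'$, a contradiction. ∎

**Corollary 1.** For $n\ge2$ and $D\ge1$, let $r^*(n,D)$ be the least number of rows of a matrix that is admissible for every stable $A$ with $\det G(A)\le D$. Then
$$\frac{n\sqrt D}{256}\le r^*(n,D)\le Cn\sqrt D\,(1+\ln D)^{9/2}.$$

*Proof.* The upper bound is Theorem 1. The lower bound is trivial for $D=1$. For $D>1$, consider $A=\sigma vu^\top$, with $u,v$ orthonormal and $\sigma=\sqrt{D-1}$. Then $A^2=0$ and $\det G(A)=D$. If $n\ge144$, the claim is Theorem 3 with $\epsilon=\frac12$.

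If $n<144$, it suffices to show that $r\ge\sqrt D$. For a uniformly random orthonormal pair $u,v$,
$$\Pr\{|y_j^\top u|>\sigma|y_j^\top v|\}=\tfrac2\pi\arcsin D^{-1/2}\le D^{-1/2}.$$
If $r<\sqrt D$, some pair therefore has $u\in\mathcal S(p)$, where $p_j=\sigma|y_j^\top v|$. This contradicts admissibility, by Lemma 1(ii). ∎

## VI. Examples

We use the double integrator and the two feedback gains of [4]:
$$A_K=\begin{bmatrix}1&1\\0&1\end{bmatrix}+\begin{bmatrix}0.5\\1\end{bmatrix}K,\qquad K_1=[-0.4345,\,-1.0285],\quad K_2=[-0.0796,\,-0.4068].$$
Their Gramians are
$$G_1\approx\begin{bmatrix}2.209&-0.625\\-0.625&1.403\end{bmatrix},\qquad G_2\approx\begin{bmatrix}15.05&-0.625\\-0.625&1.781\end{bmatrix}.$$

### A. Regular polygons

For $n=2$, Lemma 3 gives $\det(I+T)\le\|G\|$, so each cone has half-angle at least $\arcsin\|G\|^{-1/2}$. By Lemma 2, the normals of a regular polygon with an even number $r\ge4$ of sides are admissible, in any orientation, whenever
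$$\sin(\pi/r)<\|G\|^{-1/2}.$$
Here $\|G_1\|\approx2.55$ and $\|G_2\|\approx15.08$. This certifies all even $r\ge6$ for $K_1$, and all even $r\ge14$ for $K_2$. Every regular polygon used in [4] is covered, without solving an LP.

### B. Few dynamic modes in a large state space

Let $A$ be orthogonally similar to the direct sum of $k$ copies of $A_{K_1}$ and a zero block, where $k\to\infty$ and $k=o(n)$. Then $\tau=O(k/n)$, and removing the trace changes $\ln\det G$ by $O(k|\tau|+n\tau^2)=o(k)$. Theorem 2 places the threshold at
$$N=n\,b^{\,k(1+o(1))},\qquad b=\sqrt{\det G_1}\approx1.646 .$$
For $k=\lceil\log_2n\rceil$ this is polynomial in $n$, with exponent $1+\log_2b\approx1.72$. The density condition of [6] requires exponentially many normals for the same system. Normals built from the known block structure would need only $O(n)$ rows, so the factor $b^k$ is the cost of drawing them blindly.

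## VII. Conclusions

For the class of stable systems with $\det G\le D$ and $n\ge2$, the least number of pre-defined normals that always admits an RPI polytope is of order $n\sqrt D$, up to a power of $1+\ln D$. Gaussian normals attain this order. For individual systems with bounded Gramian and subexponential determinant, the same square-root law gives the exact exponent of the Gaussian threshold, once the trace is removed and provided that the resulting determinant diverges.

The logarithmic gap in Corollary 1 remains open. So does the threshold for an individual system when $\ln\det G$ is proportional to $n$.
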